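# Optimization Problems with Several Levels and the Differentiability of Their Expected Optimum under Few Random Factors

Claude

*Autonomous unpublished manuscript*

In two-stage stochastic programming the second-stage optimum $\varphi(y)$ depends on coefficients $y=h(u,\xi)$, where $u$ is the first-stage decision and $\xi$ is random. We study $\mathbf E\,\varphi(h(u,\xi))$ when $\xi$ has far fewer components than $y$. The data are assumed definable in an o-minimal structure (for instance, semialgebraic), $h$ is smooth, and $\xi$ has a compactly supported density of class $C^{d+1}$, $d\ge1$. For continuous $\varphi$, we prove that the expectation has $d$ locally Lipschitz derivatives if no nonzero limit of linear combinations of $2d$ gradients of $\varphi$ is orthogonal to all the directions in which $\xi$ moves $y$.

We then treat programs with bounded variables and locally Lipschitz data affine in $y$. Their optimum may be discontinuous, and equality constraints, integer variables, max–min and bilevel problems are admitted. If the levels have $n_1,\dots,n_L$ variables and $p=\prod(n_j+1)$, then $2d(2p-1)$ random factors with generic loadings suffice, whatever the number of coefficients and constraints. For random right-hand sides we find the necessary and sufficient condition on the loadings.

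## I. Introduction

Kaňková [12, Theorem 7] proved that $\mathbf E\,\varphi(h(u,\xi))$ is differentiable when the second stage is concave and, besides some regularity assumptions, $h(u,\xi)$ has an absolutely continuous distribution. For a constraint matrix depending on $u$ and $\xi$ she obtained continuity only [12, Example 3]. The linear case is treated in [11], and its second derivatives in [18].

Absolute continuity requires at least as many random variables as varying coefficients. If many coefficients are driven by a few factors, their distribution lies on a submanifold that moves with $u$. Derivatives can then no longer be transferred to a density, and the kinks and jumps of $\varphi$ may survive in the expectation.

We shall show that a condition on the *first* derivatives of $\varphi$ gives derivatives of *any* prescribed order for the expectation. Theorem 2 proves this for every continuous definable integrand, with $h$ smooth and definable and the density sufficiently smooth. Theorem 3 extends it to the optimum of a definable program with any number of levels, bounded variables and locally Lipschitz data affine in $y$. There the condition is stated directly on the data, and neither convexity nor a constraint qualification is used. Corollary 1 counts the random factors that suffice. Theorem 4 shows that the condition is exact for random right-hand sides.

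Recent work on nonconvex recourse establishes difference-of-convex or one-sided regularity properties [2], [14], [15]. First derivatives of probability functions are studied in [1]. For maxima of Gaussian fields with several parameters, [3] proves one derivative of the distribution function and indicates a second. The optimum of a polynomial bilevel program can be an arbitrary semialgebraic function [5]. The idea that finitely many dispersed parameters smooth an aggregate of optimal decisions goes back to demand theory [17]. The closest published result of arbitrary order known to us is the smoothness rule for box splines and truncated powers [6], which corresponds to polyhedral integrands and affine $h$.

Three known ideas enter the proofs. Lemma 2 is a form of the projection formula [4] and of the parametric optimality formula [16]. Lemma 3 adapts the approximation by compact families of [9]. Lemma 5 combines the Gelfand–Leray division of forms with cohomological descent, which was used for definable sets in [10].

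Our assumptions on $h$ and on the density are stronger than those of [12], and [12] does not assume definability. Its Theorem 7 is therefore not a special case of our results.

## II. Deterministic Models

### 1. FORMULATION OF THE PROBLEM

We fix an o-minimal expansion of the real field and call its sets and maps *definable*. The reader may think of semialgebraic sets, or of globally subanalytic sets, which include the graphs of analytic functions restricted to compact boxes.

Let $X_j\subset\mathbb R^{n_j}$, $j=1,\dots,L$, be closed balls, and write $x=(x^1,\dots,x^L)$ with $x^j\in X_j$. The data are finitely many functions

$$F_i(x,y,t)=f_i(x,t)+\langle g_i(x),y\rangle ,\qquad y\in\mathbb R^m,\ t\in\mathbb R, \tag{1}$$

where $f_i,g_i$ are definable and locally Lipschitz. We extend them to all $x$ by composing with the metric projections onto the balls.

**Definition 1.** A *condition of level $L$* is a Boolean combination of the inequalities $F_i\ge0$. A *condition of level $j-1$* is a Boolean combination of statements "there exists $x^j\in X_j$ satisfying $\Phi$", with each $\Phi$ of level $j$. A function $\varphi:\mathbb R^m\to[-\infty,\infty]$ is an *optimum of type* $(n_1,\dots,n_L)$ if some condition $\Phi(y,t)$ of level $0$ satisfies

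$$\varphi(y)>t\ \Rightarrow\ \Phi(y,t)\ \Rightarrow\ \varphi(y)\ge t. \tag{2}$$

Every definable restriction on $(x,t)$ alone is allowed. Indeed, it is a Boolean combination of closed definable sets $S$, each given by $-\operatorname{dist}(\cdot,S)\ge0$. The main cases are the following.

- A program in $n$ bounded variables has type $(n)$. It may have inequality, equality, complementarity and integrality constraints. Here $\Phi$ says that some feasible point has objective value at least $t$.
- A max–min problem, possibly with coupled constraints, has type $(n_1,n_2)$.
- An optimistic bilevel program with $a$ leader variables and $b$ follower variables has type $(a+b,b)$. Here $\Phi$ says that some feasible pair has value at least $t$ and that the follower has no better reply.

Replacing $\varphi$ by $\max(\varphi,-M)$, which gives infeasibility a finite penalty, does not change the type. Neither does truncation from above.

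We associate with the data the following compact symmetric subsets of $\mathbb R^m$. Let $G_L(x)$ consist of $0$ and all the vectors $\pm g_i(x)$. Let $G_{j-1}(x^1,\dots,x^{j-1})$ be the union, over $x^j\in X_j$, of the sets of convex combinations of $n_j+1$ elements of $G_j(x^1,\dots,x^j)$. Each mapping $G_j$ has a closed definable graph. We put

$$p=(n_1+1)\cdots(n_L+1).$$

### 2. SOME AUXILIARY ASSERTIONS

We use the standard properties of definable sets, with parameters, from [7, Section 4]: monotonicity, cell decomposition, definable choice, uniform bounds on finite fibres, dimension theory and Whitney stratification. We also use the uniform bound on growth given there, in the following form.

**(G)** If $e(v,\varepsilon)>0$ is definable, there is a definable $\theta(\varepsilon)\in(0,\varepsilon]$ such that, for each $v$, we have $\theta(\varepsilon)<e(v,\varepsilon)$ for all small $\varepsilon>0$.

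**Lemma 1.** *Let a continuous 1-form vanish on each of finitely many definable $C^1$ manifolds. Then its pullback by any definable $C^1$ map with values in the closure of their union is zero.*

*Proof.* Take a Whitney stratification of the closure compatible with the manifolds. By Whitney's condition (a) and continuity, the form vanishes on every stratum. On a dense open subset of its domain, the map takes values locally in a single stratum. The pullback vanishes there, and hence everywhere. □

A *limiting gradient* of a locally Lipschitz definable function is a limit of gradients taken within the dense open set where the function is $C^1$.

**Lemma 2.** *Let $W(v,x)$, $x\in\mathbb R^n$, be locally Lipschitz and definable, and let $V(v)=\max_xW(v,x)$ be attained in a fixed compact set. For almost every $v$ there is an $x$ such that $\nabla V(v)$ is a convex combination of the $v$-components of $n+1$ limiting gradients of $W$ at $(v,x)$.*

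*Proof.* Choose a maximizer $x(v)$ definably. The convex hull of the $x$-components of the limiting gradients at $(v,x(v))$ contains $0$. Otherwise the derivative of $W$ in some $x$-direction would exceed a positive constant almost everywhere near this point, contrary to maximality.

By Carathéodory's theorem and definable choice, there are limiting gradients $\pi_a(v)=(\pi_a^v,\pi_a^x)$ and convex weights $\lambda_a(v)$, $a=0,\dots,n$, with $\sum\lambda_a\pi_a^x=0$.

The form $d\zeta-\pi^v\cdot dv-\pi^x\cdot dx$ vanishes on the graph of $(\zeta,\pi)=(W,\nabla W)$. Apply Lemma 1 to the map $v\mapsto(v,x(v),V(v),\pi_a(v))$, on the set where it is $C^1$. We obtain

$$\nabla V=\pi_a^v+(Dx)^{\mathsf T}\pi_a^x$$

almost everywhere. Averaging with the weights $\lambda_a$ gives the assertion. □

The next lemma lets us interchange a limit with an existential quantifier.

**Lemma 3.** *Let $X\subset\mathbb R^n$ be compact and definable, and let $S_{v,\varepsilon}\subset X$ be a definable family of closed sets. There are definable functions $\theta_0,\dots,\theta_n$, with $0<\theta_i(\varepsilon)\le\varepsilon$, such that for every $v$ the following are equivalent:*

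*(a) some $x$ belongs to $S_{v,\varepsilon}$ for all small $\varepsilon$;*

*(b) $\bigcap_{i=0}^nS_{v,\theta_i(\varepsilon)}\ne\emptyset$ for all small $\varepsilon$.*

*Proof.* Clearly (a) implies (b) for any choice of the $\theta_i$. Consider the parameters $v$ for which (a) fails, and omit $v$ from the notation. By o-minimality there is a definable $e(x)>0$ such that $x\notin S_\varepsilon$ for $\varepsilon<e(x)$.

Put $Y_0=X$. Let $Y_{i+1}\subset Y_i$ be the compact set of cluster points of $S_\varepsilon\cap Y_i$ as $\varepsilon\to0$. A point at which $e|_{Y_i}$ is continuous does not belong to $Y_{i+1}$. The dimension therefore drops at each step, and $Y_{n+1}=\emptyset$. By compactness,

$$T\subset X\text{ closed},\quad T\cap Y_{i+1}=\emptyset\quad\Rightarrow\quad T\cap S_\eta\cap Y_i=\emptyset\ \text{ for all small }\eta. \tag{3}$$

Set $\theta_0(\varepsilon)=\varepsilon$. By (3), $S_\varepsilon\cap Y_n=\emptyset$ for small $\varepsilon$. Suppose that $k<n$ and that $T_\varepsilon=\bigcap_{i\le k}S_{\theta_i(\varepsilon)}$ misses $Y_{n-k}$ for small $\varepsilon$. Then $T_\varepsilon\cap S_\eta$ misses $Y_{n-k-1}$ whenever $\eta$ is below a positive threshold, definable in $(v,\varepsilon)$. Choose $\theta_{k+1}$ by (G) for this threshold. After $n$ steps the intersection misses $Y_0=X$, so (b) fails. □

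### 3. ASSERTIONS

**Theorem 1.** *For each condition $\Phi(y,t)$ of level $0$ there is a definable family of locally Lipschitz functions $V_{t,\varepsilon}$ on $\mathbb R^m$ such that*

1. *$\Phi(y,t)$ holds if and only if $V_{t,\varepsilon}(y)\ge0$ for all small $\varepsilon>0$;*
2. *for all $t,\varepsilon$, we have $\nabla V_{t,\varepsilon}(y)\in G_0$ for almost every $y$.*

*Moreover, $\dim G_0\le2p-2$.*

*Proof.* By descending induction we construct such functions $V_\varepsilon$ of $(x^1,\dots,x^j,y)$ for conditions of level $j$, with $\nabla_yV_\varepsilon\in G_j(x^1,\dots,x^j)$ almost everywhere. The variable $t$ is a parameter. The functions will depend on each $x^i$ only through its projection onto $X_i$.

For $F_i\ge0$ take $F_i$. For a conjunction take the minimum. For a negation take $-V_\varepsilon-\theta(\varepsilon)$, where $\theta$ is given by (G) for the function equal to $|V_\varepsilon|$ where this is nonzero and to $1$ elsewhere. This works because, at each point, the sign of $V_\varepsilon$ is constant for small $\varepsilon$. These operations preserve the gradient condition, since $G_j$ is symmetric.

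For the quantifier over $x^j$, apply Lemma 3 to the sets $\{x^j\in X_j:V_\varepsilon\ge0\}$ and take

$$\max_{x^j\in X_j}\ \min_{0\le i\le n_j}V_{\theta_i(\varepsilon)} .$$

This function has property 1, and the maximum equals the maximum over all of $\mathbb R^{n_j}$. The $y$-components of the limiting gradients of the inner minimum lie in $G_j$, whose graph is closed. Lemma 2 now gives the gradient condition with $G_{j-1}$.

Finally, let $\gamma_j$ be the largest dimension of a value of $G_j$. Then $\gamma_L=0$. Counting the point $x^j$, the weights and the $n_j+1$ vectors gives $\gamma_{j-1}\le2n_j+(n_j+1)\gamma_j$. Thus $\gamma_{j-1}+2\le(n_j+1)(\gamma_j+2)$, and $\gamma_0+2\le2p$. □

## III. Stochastic Models

### 1. FORMULATION OF THE TWO-STAGE PROBLEM

Let $d\ge0$ be an integer, $U\subset\mathbb R^r$ an open set and $Z\subset\mathbb R^s$ a compact set. We shall assume that

(i) the random vector $\xi$ has a density $\rho\in C^{d+1}(\mathbb R^s)$ vanishing outside $Z$;

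(ii) $h:\mathbb R^r\times\mathbb R^s\to\mathbb R^m$ is of class $C^\infty$, and its restriction to every ball is definable.

The first-stage objective is $\mathbf E\,\varphi(h(u,\xi))$. We write $C^{d,1}$ for the class of $C^d$ functions whose derivatives of order $d$ are locally Lipschitz.

A *cone* will mean a subset of $\mathbb R^m$ invariant under multiplication by all real numbers. For a cone $\Gamma$, let $\Sigma_k(\Gamma)$ be the closure of the set of sums of $k$ of its elements, with $\Sigma_0(\Gamma)=\{0\}$. Let $\Gamma'$ be the cone of velocities of $C^1$ curves in $\Gamma$. Put

$$\Delta_d=\Sigma_d(\Gamma')\cup\Sigma_{d+1}(\Gamma).$$

In place of absolute continuity we shall use the condition

$$h_z(u,z)^{\mathsf T}\nu\ne0\qquad\text{for all }\nu\in\Delta_d\setminus\{0\},\ u\in U,\ z\in Z, \tag{4}$$

where $h_z$ is the Jacobian matrix with respect to $z$.

A velocity is a limit of differences of two elements of $\Gamma$. Hence

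$$\Delta_d\subset\Sigma_{2d}(\Gamma)\qquad\text{for }d\ge1. \tag{5}$$

If $\Gamma$ is a finite union of subspaces, a curve in $\Gamma$ visits one of them along a sequence of times tending to any given time. Its velocity at that time lies in this subspace. Therefore $\Gamma'=\Gamma$ and

$$\Delta_d=\Sigma_{d+1}(\Gamma)\qquad\text{if $\Gamma$ is a finite union of subspaces}. \tag{6}$$

### 2. AUXILIARY ASSERTIONS ON INTEGRALS

A *$k$-chain* is the current of integration over finitely many bounded, oriented, definable $C^2$ manifolds of dimension $k$, repetitions being allowed. A collection of chains is *uniform* if the number of manifolds is bounded and they come from one definable family contained in a fixed ball.

**Lemma 4.** *Let $C$ be a $k$-chain.*

1. *Let $H$ be a bounded definable map, not necessarily continuous. Then $H_*C(\omega)=\int_CH^*\omega$ defines a chain, and $(H'\circ H)_*=H'_*H_*$.*
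2. *The boundary $\partial C$ is a chain.*
3. *If $u$ is a coordinate and $\omega$ is a bounded continuous $(k-1)$-form, then*
$$|C(\phi(u)\,du\wedge\omega)|\le c\,\sup|\omega|\,\|\phi\|_{L^1}.$$

*The constant $c$ is bounded on uniform collections. Uniformity is preserved by $\partial$, and by $H_*$ when $H$ runs through a bounded definable family.*

*Proof.* 1. Discard a set of dimension less than $k$ and subdivide, so that on each piece $H$ is $C^2$ and is either an embedding or has an image of dimension less than $k$. Pieces of the second kind contribute zero, also after composition with $H'$. On the others use change of variables. The result depends only on the current $C$, which determines its oriented multiplicity outside a set of dimension less than $k$.

2. By [13], every definable family has a finite decomposition, with parameters, into L-regular cells. In suitable orthonormal coordinates, a bounded cell of this kind is built by successively taking graphs of, or bands between, Lipschitz definable $C^1$ functions. Linear interpolation across the bands gives a Lipschitz definable map $\Psi$ on $[0,1]^k$ that takes the open cube diffeomorphically onto a given $k$-dimensional cell. Lipschitz maps commute with $\partial$ [8, 4.1.14 and 4.1.30]. The boundary of the cell is thus $\pm\Psi_*\partial[0,1]^k$, a chain by assertion 1.

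3. Expand $\omega$ in coordinates. For each term, apply the area formula to the projection onto $u$ and the $k-1$ coordinates occurring in that term. These coordinates are bounded, and so is the number of isolated points in a fibre.

All these decompositions and bounds hold with parameters. □

We can now prove the basic estimate. In it the first-stage decision $u$ is a scalar. We write $w=(u,z)$ and $O=(-\kappa,\kappa)\times Z'$, where $Z'\subset\mathbb R^s$ is bounded, open and definable.

**Lemma 5.** *Let $\Gamma$ be a closed definable cone. Let $h$ be smooth near $\overline O$ and satisfy (4) at all points of $\overline O$. Let $A\subset O$ be open and definable. Suppose that, outside a set of dimension less than $s$, its boundary in $O$ lies in a definable $C^1$ hypersurface $W\subset O$. Suppose also that there is a definable map $\nu$ from $W$ to the unit vectors of $\Gamma$ such that the form $\nu(w)\cdot dh$ vanishes on $W$. Then*

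$$\Big|\int_A\phi^{(d+1)}(u)\rho(z)\,du\,dz\Big|\le c\,\|\rho\|_{C^{d+1}}\|\phi\|_{L^1} \tag{7}$$

*for all $\phi\in C_c^\infty(-\kappa,\kappa)$ and $\rho\in C_c^\infty(Z')$. One constant $c$ serves when $(A,W,\nu)$ runs through a definable family and $h$ through a smooth family with a compact parameter set.*

*Proof.* We shall use Stokes' formula $d+1$ times. Each use attaches one more vector of $\Gamma$ to the points of the boundary. These vectors, and certain subspaces containing them, are treated as new coordinates. In this way all differential forms remain smooth, however singular $A$ is.

*Step 1. The spaces.* Partition the unit vectors of $\Gamma$ into finitely many definable $C^1$ manifolds. Let $T(\nu)$ be spanned by $\nu$ and the tangent space at $\nu$ to the manifold containing it. Then $T(\nu)\subset\Gamma'$. For unit vectors $\nu_1,\dots,\nu_k\in\Gamma$, let $P(\nu_1,\dots,\nu_k)$ be the orthogonal projector onto

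$$T(\nu_1)+\dots+T(\nu_k)\quad\text{if }k\le d,\qquad\quad \mathbb R\nu_1+\dots+\mathbb R\nu_k\quad\text{if }k=d+1.$$

Let $K_k$ be the closure of the graph of this definable map. It is compact, and every projector occurring in it has range in $\Delta_d$.

Let $\mathcal N$ be the set of unit vectors $\nu$ with $h_z^{\mathsf T}\nu\ne0$ throughout $\overline O$. Let $\mathcal P$ be the set of orthogonal projectors on whose range $h_z^{\mathsf T}$ is injective throughout $\overline O$. These are open subsets of the sphere and of the disjoint union of the Grassmann manifolds. By (4) they contain all the vectors and projectors occurring in the $K_k$.

For $0\le j\le d+1$, let $M_j$ be the manifold of tuples

$$\big(w,\ \nu_1,\dots,\nu_j,\ (P_J)_{\emptyset\ne J\subset\{1,\dots,j\}}\big),\qquad w\in O,\ \nu_a\in\mathcal N,\ P_J\in\mathcal P .$$

The map $\pi_a:M_j\to M_{j-1}$ deletes $\nu_a$ and all $P_J$ with $a\in J$, and renumbers the rest. Put

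$$\delta=\sum_a(-1)^{a-1}\pi_{a*},\qquad \delta^*=\sum_a(-1)^{a-1}\pi_a^* .$$

The usual cancellation gives $\delta^*\delta^*=0$.

Let $\Lambda$ be the closure of the graph of $\nu$ in $O\times\mathcal N$. Its projection $Z_0$ is the closure of $W$ in $O$. For $j\ge1$, define $Z_j\subset M_j$ by requiring

$$(w,\nu_a)\in\Lambda\ \text{ for all }a,\qquad ((\nu_a)_{a\in J},P_J)\in K_{|J|}\ \text{ for all }J .$$

The sets $Z_j$ are closed and definable, their projections to $O$ are proper, and $\pi_aZ_j\subset Z_{j-1}$.

*Step 2. The chains.* Choose a definable $\sigma(w)$ with $(w,\sigma(w))\in\Lambda$ for $w\in Z_0$. For $j\le d$, define $H:Z_j\to Z_{j+1}$ as follows. It inserts $\sigma(w)$ as the first vector, keeps the old vectors and projectors, and sets $P_J=P((\nu_a)_{a\in J})$ for each $J$ containing the new index.

Then $\pi_1H=\mathrm{id}$ and $\pi_{a+1}H=H\pi_a$. By Lemma 4,

$$\delta H_*+H_*\delta=\mathrm{id} \tag{8}$$

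on chains in $Z_j$, where $\delta=0$ for $j=0$.

All boundaries below are taken over $O$. Let $C_0$ be the chain $A$, oriented by $du\wedge dz$, where $dz=dz_1\wedge\dots\wedge dz_s$. Its boundary lies in $Z_0$. Put $C_{j+1}=H_*\partial C_j$, an $(s-j)$-chain in $Z_{j+1}$; chains of negative dimension are zero. We claim that

$$\delta C_{j+1}=\partial C_j,\qquad 0\le j\le d. \tag{9}$$

For $j=0$ this is (8). For $j\ge1$, the smooth maps $\pi_a$ commute with $\partial$. By induction, $\delta\partial C_j=\partial\delta C_j=\partial\partial C_{j-1}=0$, and (8) gives (9).

*Step 3. Two ideals.* On $M_j$ put $\alpha_a=\nu_a\cdot dh$. Let $\mathcal H_j$ be the ideal of smooth forms generated by the $\alpha_a$ and by the components of $(I-P_J)\nu_a$, $a\in J$. Let $\mathcal I_j$ be the smallest ideal closed under exterior differentiation that contains $\mathcal H_j$ and the components of

$$(I-P_J)\,d\nu_a,\qquad a\in J,\ |J|\le d. \tag{10}$$

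The operator $\delta^*$ maps $\mathcal H_j$ into $\mathcal H_{j+1}$ and $\mathcal I_j$ into $\mathcal I_{j+1}$.

Every form in $\mathcal I_j$ vanishes on the manifolds making up $C_j$. Indeed, the functions $(I-P_J)\nu_a$ vanish on $Z_j$. The form $\nu\cdot dh$ vanishes on the graph of $\nu$. The forms (10) vanish on every $C^1$ piece of the graph of $P$ on which each $\nu_a$ stays in one manifold of the partition. Lemma 1 extends these last two facts to the closures $\Lambda$ and $K_{|J|}$.

Put $Y_0=\partial/\partial u$. For $j\ge1$, write $P=P_{\{1,\dots,j\}}$ and define a smooth vector field on $M_j$ by

$$Y_j=\frac{\partial}{\partial u}+b\cdot\frac{\partial}{\partial z},\qquad b=-h_z^{\mathsf T}P\,\big(Ph_zh_z^{\mathsf T}P+I-P\big)^{-1}Ph_u .$$

It satisfies $du(Y_j)=1$ and $P\,dh(Y_j)=0$. Denoting contraction with $Y_j$ by $\iota_j$, we get

$$\iota_j\alpha_a=(I-P)\nu_a\cdot dh(Y_j),\qquad \iota_j\,d\alpha_a=-(I-P)\,d\nu_a\cdot dh(Y_j).$$

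The other generators and their differentials do not involve $w$, so $\iota_j$ annihilates them. Consequently

$$\iota_j\mathcal H_j\subset\mathcal H_j\quad(j\le d+1),\qquad\quad \iota_j\mathcal I_j\subset\mathcal I_j\quad(j\le d). \tag{11}$$

*Step 4. The forms.* A *cochain* of degree $q$ is a sequence $\omega=(\omega_j)$, where $\omega_j$ is a smooth form of degree $q-j$ on $M_j$. Its *length* is the largest $j$ with $\omega_j\ne0$. Define

$$(D\omega)_j=(-1)^j(d\omega_j+\delta^*\omega_{j-1}),\qquad (N\omega)_j=(-1)^jdu\wedge\omega_j,\qquad (\iota\omega)_j=(-1)^j\iota_j\omega_j .$$

Direct calculation gives

$$D^2=0,\qquad DN=-ND,\qquad \iota N+N\iota=\mathrm{id},\qquad D(\phi(u)\omega)=\phi'N\omega+\phi D\omega. \tag{12}$$

Let $\omega^0$ be the cochain with the single component $\rho\,dz$ on $M_0$. Put $\omega^{k+1}=\iota D\omega^k$ for $0\le k\le d$. Then $\omega^k$ has degree $s$ and length at most $k$. Its coefficients are linear combinations, with smooth coefficients, of the derivatives of $\rho$ of order at most $k$.

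The last components $\beta_k=\omega_k^k$ satisfy $\beta_{k+1}=\iota_{k+1}\delta^*\beta_k$. We first show that

$$du\wedge\delta^*\beta_k\in\mathcal H_{k+1},\qquad 0\le k\le d. \tag{13}$$

The form $\alpha_1$ is a nowhere vanishing combination of $du,dz_1,\dots,dz_s$. It therefore divides $du\wedge dz$, which proves (13) for $k=0$. If (13) holds for $k-1$, contraction and (11) give $\delta^*\beta_{k-1}-du\wedge\beta_k\in\mathcal H_k$. Applying $\delta^*$ proves (13) for $k$.

Write $\equiv$ for componentwise congruence modulo the ideals $\mathcal I_j$. We next show that

$$D\omega^k\equiv N\omega^{k+1},\qquad 0\le k\le d. \tag{14}$$

By (12), the difference of the two sides is $\iota ND\omega^k$.

We have $ND\omega^k\equiv0$. For $k=0$, the component on $M_0$ is zero because of its degree, and the component on $M_1$ is covered by (13). For $k\ge1$, apply $D$ to (14) with $k-1$ in place of $k$.

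By (11), the components of $\iota ND\omega^k$ with $j\le d$ lie in $\mathcal I_j$. A component with $j=d+1$ occurs only for $k=d$. It equals $\pm\iota_{d+1}(du\wedge\delta^*\beta_d)$ and lies in $\mathcal H_{d+1}$ by (13) and (11). This proves (14).

*Step 5. The estimate.* For a cochain $\omega$ of degree $s+1$ with compact support in $w$, put $\langle C,\omega\rangle=\sum_jC_j(\omega_j)$. If $\eta$ has degree $s$, length at most $d$ and compact support in $w$, then (9) gives the telescoping sum

$$\langle C,D\eta\rangle=\sum_{j=0}^{d+1}(-1)^j\big[\partial C_j(\eta_j)+\partial C_{j-1}(\eta_{j-1})\big]=0 .$$

Take $\eta=\phi\,\omega^k$ with $k\le d$. By (12), (14) and Step 3,

$$\langle C,\phi'N\omega^k\rangle=-\langle C,\phi N\omega^{k+1}\rangle .$$

Using this $d+1$ times, we find

$$\int_A\phi^{(d+1)}\rho\,du\,dz=(-1)^{d+1}\langle C,\phi N\omega^{d+1}\rangle .$$

The vectors and projectors in $Z_j$ range over compact sets, so $|\omega_j^{d+1}|\le c\|\rho\|_{C^{d+1}}$ on $Z_j$. Assertion 3 of Lemma 4 gives (7).

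The forms do not depend on $(A,W,\nu)$, and their bounds are uniform over a compact smooth family of maps $h$. When $(A,W,\nu)$ runs through a definable family, $\sigma$ can be chosen definably in the parameter. The chains $C_j$ then form uniform collections by Lemma 4. This proves the last assertion. □

### 3. DIFFERENTIABILITY OF THE FUNCTION $\mathbf E\,\varphi(h(u,\xi))$

**Theorem 2.** *Let (i) and (ii) hold, and let $\Gamma$ be a closed definable cone satisfying (4). If $\psi:\mathbb R^m\to\mathbb R$ is continuous and definable and $\nabla\psi\in\Gamma$ almost everywhere, then $\mathbf E\,\psi(h(u,\xi))$ is of class $C^{d,1}$ on $U$.*

*For a definable family of such functions $\psi_\tau$ with values in $[0,1]$, every point of $U$ has a neighbourhood on which*

$$\Big\|\int\psi_\tau(h(\cdot,z))\rho(z)\,dz\Big\|_{C^{d,1}}\le c\,\|\rho\|_{C^{d+1}}. \tag{15}$$

*The neighbourhood and $c$ are independent of $\tau$ and of the function $\rho\in C^{d+1}$ vanishing outside $Z$.*

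*Proof.* It suffices to prove (15), since truncation and rescaling preserve the condition on the gradient. Denote the integral in (15) by $Q_\tau$.

Fix $u_0\in U$. By compactness, (4) holds for $|u-u_0|\le2\kappa$ and $z\in\overline{Z'}$, for some $\kappa>0$ and some finite union $Z'\supset Z$ of open balls. By mollification we may assume $\rho\in C_c^\infty(Z')$.

For $|u_1-u_0|\le\kappa$ and a unit vector $e$, put $\tilde h(u,z)=h(u_1+ue,z)$ on $O=(-\kappa,\kappa)\times Z'$. Let $S_\tau$ be the closed nowhere dense definable set of points near which $\psi_\tau$ is not $C^1$. By Fubini's theorem, for almost every $v\in\mathbb R^m$ the set

$$R=\{w\in O:\tilde h(w)+v\in S_\tau\}$$

has measure zero, and hence dimension at most $s$.

For such $v$, let $f=\psi_\tau(\tilde h+v)$. For all but finitely many $t$, the set $R\cap\{f=t\}$ has dimension less than $s$, and $t$ is a regular value of $f$ on $O\setminus R$. Lemma 5 then applies to $\tilde h$ with

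$$A=\{f>t\},\qquad W=\{f=t\}\setminus R,\qquad \nu=\frac{\nabla\psi_\tau}{|\nabla\psi_\tau|}(\tilde h+v).$$

These data form a definable family in $(\tau,u_1,e,v,t)$.

Integrate (7) over $t\in(0,1)$ and let $v\to0$, using the continuity of $\psi_\tau$. It follows that the distributional derivative of order $d+1$ of $u\mapsto Q_\tau(u_1+ue)$ is bounded by $c\|\rho\|_{C^{d+1}}$.

Near $u_0$, the mollifications of $Q_\tau$ satisfy the same bound in every direction. By polarization, all their partial derivatives of order $d+1$ are bounded. Since $|Q_\tau|\le c\sup|\rho|$, we obtain (15). □

The constant in (15) does not involve the size of $\nabla\psi_\tau$. We can therefore pass to discontinuous limits.

**Theorem 3.** *Let (i) and (ii) hold, and let $\varphi$ be an optimum of type $(n_1,\dots,n_L)$. Suppose that (4) holds for some closed definable cone $\Gamma\supset G_0$. Then*

1. *$\mathbf P\{\varphi(h(u,\xi))>t\}$ is of class $C^{d,1}$ in $u\in U$, with local bounds independent of $t$;*
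2. *if $\varphi$ is bounded on bounded sets, $\mathbf E\,\varphi(h(u,\xi))$ is of class $C^{d,1}$ on $U$.*

*Proof.* Take $\Phi$ from (2) and $V_{t,\varepsilon}$ from Theorem 1. The functions

$$\psi_{t,\varepsilon,\eta}=\min\{1,\max\{0,1+V_{t,\varepsilon}/\eta\}\},\qquad\eta>0,$$

form a definable family to which (15) applies. As $\eta\to0$ and then $\varepsilon\to0$, they converge at every $y$ to the indicator of $\Phi(y,t)$. By (2), the indicators of $\Phi(y,t')$ converge at every $y$ to that of $\{\varphi>t\}$ as $t'\downarrow t$.

The expectations converge by dominated convergence, and $C^{d,1}$ bounds survive pointwise limits. This proves assertion 1.

For $u$ near a given point of $U$ we have $|\varphi(h(u,\xi))|\le M$ almost surely, for some $M$. Hence

$$\mathbf E\,\varphi(h(u,\xi))=-M+\int_{-M}^M\mathbf P\{\varphi(h(u,\xi))>t\}\,dt,$$

and assertion 2 follows. □

**Corollary 1.** *Let $\varphi$ be an optimum of type $(n_1,\dots,n_L)$, let $d\ge1$, and let*

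$$s\ge2d(2p-1).$$

*There is a closed set of $m\times s$ matrices of measure zero with the following property. For every $B$ outside it, both assertions of Theorem 3 hold for all $\xi$ satisfying (i) and all maps $h(u,z)=h_0(u)+Bz$ satisfying (ii).*

*Proof.* Let $\Gamma$ be the closure of $\mathbb RG_0$. By Theorem 1, $\dim\Gamma\le2p-1$, so $\dim\Sigma_{2d}(\Gamma)\le s$. The matrices $B$ with $B^{\mathsf T}\nu=0$ for some unit vector $\nu\in\Sigma_{2d}(\Gamma)$ form a closed definable set. Its dimension is at most $(s-1)+(m-1)s<ms$. For all other $B$, condition (4) follows from (5). □

**Remark 1.** Let $h(u,z)=h_0(u)+Bz$. Then Theorem 3 also holds for nondegenerate normal $\xi$, provided that in assertion 2 the function $\varphi$ has polynomial growth. To see this, split $\rho$ by a smooth partition of unity made of integer translates of one function. Add the translations $y\mapsto y+v$ to the parameters of the family, and apply (15) to each piece. The $C^{d+1}$ norms of the pieces decrease faster than any power of their distance from the origin, so the bounds are summable.

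### 4. SPECIAL CASES AND EXAMPLES

We say that an optimum *has its parameters on the right-hand sides* if each $g_i$ is constant and is either zero or plus or minus a coordinate vector. The constraints in [12, Example 2] have this form. In this case our condition is exact.

**Theorem 4.** *Let (i) hold, let $h(u,z)=u+Bz$ with $u\in\mathbb R^m$, and fix a type $(n_1,\dots,n_L)$. The following are equivalent.*

1. *Every set of at most $(d+1)p$ rows of $B$ is linearly independent.*
2. *$\mathbf E\,\varphi(u+B\xi)$ is of class $C^{d,1}$ for every locally bounded optimum $\varphi$ of this type with parameters on the right-hand sides.*
3. *The same holds with $C^d$ in place of $C^{d,1}$.*

*Proof.* The vectors in $G_0$ have at most $p$ nonzero coordinates. Let $\Gamma$ be the cone of all such vectors. By (6), condition (4) is exactly assertion 1. So 1 implies 2 by Theorem 3, and clearly 2 implies 3.

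Suppose that 1 fails. Choose $\nu\ne0$ with $B^{\mathsf T}\nu=0$ and with as few nonzero coordinates as possible. Write $\nu=\nu_1+\dots+\nu_k$ with $k\le d+1$, where the $\nu_a$ are nonzero and have disjoint supports of size at most $p$. By minimality, $B^{\mathsf T}\nu_1,\dots,B^{\mathsf T}\nu_{k-1}$ are linearly independent.

An inequality $v_0+\dots+v_n\ge0$ is equivalent to

$$\exists x\in\mathbb R^n:\qquad v_i-x_i\ge0\ \ (1\le i\le n),\qquad v_0+x_1+\dots+x_n\ge0 .$$

Divide the terms of $\langle\nu_a,y\rangle$ into $n_1+1$ groups of size at most $p/(n_1+1)$ and apply this equivalence. Repeat within each resulting inequality, using $n_2,\dots,n_L$. After $L$ steps each inequality contains at most one coordinate of $y$, whose coefficient can be scaled to $\pm1$. For $y$ in a given bounded set, the new variables can be confined to balls.

Hence there is an optimum $\varphi$ of the required kind, with values in $\{0,1\}$, which on any prescribed bounded set vanishes exactly when $\langle\nu_a,y\rangle<0$ for all $a$.

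Choose $z_0$ with $\rho(z_0)>0$, and put $u(\theta)=-Bz_0-\theta\nu_k/|\nu_k|^2$ for $|\theta|\le1$. Let the prescribed set contain all points $u(\theta)+Bz$, $z\in Z$. With $\zeta_a=\langle B^{\mathsf T}\nu_a,z_0-\xi\rangle$ we obtain

$$1-\mathbf E\,\varphi(u(\theta)+B\xi)=\mathbf P\{\zeta_1>0,\dots,\zeta_{k-1}>0,\ \zeta_1+\dots+\zeta_{k-1}<\theta\}.$$

This is zero for $\theta\le0$. If $k=1$, it jumps at $0$. If $k>1$, the vector $(\zeta_1,\dots,\zeta_{k-1})$ has a continuous density that is positive at $0$. The probability is then asymptotic to $c\,\theta^{k-1}$, with $c>0$, as $\theta\downarrow0$. In either case the function is not $C^{k-1}$. Since $k-1\le d$, assertion 3 fails. □

**Remark 2.** For $d\ge1$, the number $2d$ in the sufficient condition given by (4) and (5) cannot be lowered to $d$. Indeed, in Theorem 4 one may take a matrix $B$ in which any $dp$ rows are independent but some $dp+1$ rows are not. Thus the number is best possible for $d=1$. For $d\ge2$ we do not know whether $d+1$ suffices for every definable cone.

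**Example 1.** Consider a random constraint matrix, as in [12, Example 3]. The second stage is

$$\sup\{f(x)+\langle c,x\rangle:\ x\in X,\ Ax\le b\},$$

where $X\subset\mathbb R^n$ is any bounded definable set and $f$ is locally Lipschitz and definable. Some constraints may be equalities, and the optimum is truncated below at $-M$.

Arrange the coefficients in the matrix

$$y=\begin{pmatrix}c^{\mathsf T}&0\\-A&b\end{pmatrix}=h(u,z).$$

Each nonzero $g_i(x)$ has one row equal to $\pm(x^{\mathsf T},1)$ and the others zero. So $G_0$ consists of matrices of rank at most one.

Let (i) and (ii) hold, with $d\ge1$. By Theorem 3 and (5), the expected optimum is $C^{d,1}$ provided that, at each $(u,z)\in U\times Z$, *no nonzero matrix of rank at most $2d$ is orthogonal to all the matrices $\partial h/\partial z_1,\dots,\partial h/\partial z_s$.* By Corollary 1, $2d(2n+1)$ additive factors with generic loadings suffice, however many rows $A$ has.

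**Example 2.** Let the second stage be an optimistic polynomial bilevel program with $a$ leader variables and $b$ follower variables, all bounded, and with optimum truncated below at $-M$. Let $y$ be the vector of all its coefficients. Under (i) and (ii), with $d\ge1$ and $h(u,z)=h_0(u)+Bz$, Corollary 1 shows that the expected optimum is $C^{d,1}$ for almost every $B$ once

$$s\ge4d\,(a+b+1)(b+1).$$

The bound does not depend on the degrees of the polynomials, the number of constraints or the dimension of $u$. The follower's problem need not be convex or have a unique solution.
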